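# Annihilating SLEs and the Two-Dimensional Coulomb Gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $2\le\kappa<4$ we consider $N$ coalescing SLE$_\kappa$-type curves in the half-plane, realised as flow lines of one Gaussian free field with particular piecewise constant boundary values. We let them annihilate in pairs where they meet. On the event that no surviving curve ends between the starting points, we find the exact joint law of the annihilation points and the end points. It has the form of the eigenvalue density of a real Ginibre matrix, with the Vandermonde determinant raised to the power $\beta=\kappa/2$ and an explicit one-body weight. The planar one-component plasma with pair weight $|z-z'|^\kappa$, and Dyson's circular ensembles with $1\le\beta<2$, follow as reweighted or conditioned limits. In conformal field theory these random points are the screening charges.

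## Introduction

Schramm–Loewner evolution (SLE) [1] describes the random curves of two-dimensional critical systems. Cardy [2] proposed that several such curves together realise the log-gases of random matrix theory at non-classical values of $\beta$. In the corrected form of his proposal, $N$ curves from the centre of a disc end at points forming the circular ensemble with $\beta=2/\kappa$, and are grown by Dyson's Brownian motion with $\beta=8/\kappa$. Healey and Lawler [3] constructed these curves. Berestycki, Lis, Liu and Peltola [4] proved both predictions for the uniform spanning tree, following work of Kenyon [5] and of Arista and O'Connell [6].

These gases are one-dimensional, and they also have sparse matrix models for every $\beta$ [7]. The gas in the plane, with weight $\prod|z_i-z_j|^\Gamma$, is much less accessible. For $\Gamma=2$ it describes Ginibre's matrices [8]. In general it is the one-component plasma which underlies Laughlin's wave function [9]. We show that for $2\le\Gamma<4$ it too is realised by SLE curves, with the charges at points where the curves meet.

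The setting is the upper half-plane $\mathbb H$. Fix $\kappa\in[2,4)$ and put
$$\beta=\frac\kappa2,\qquad \kappa'=\frac{16}\kappa=\frac8\beta,\qquad \lambda=\frac\pi{\sqrt\kappa},\qquad \sigma=\frac1\pi\sin\frac{\pi\beta}2 .$$
Choose real points
$$x_N<u_{N-1}<x_{N-1}<\dots<u_1<x_1<p<q .$$
We call the $x_j$ the *sources* and $I=(p,q)$ the *target*. Let $\nu$ be a step function with finitely many steps such that
$$
\nu=\begin{cases}\beta-1&\text{on }(-\infty,x_N)\text{ and on each }(u_j,x_j),\\ 0&\text{on each }(x_{j+1},u_j)\text{ and on }(x_1,p),\\ 1&\text{on }(q,\infty),\end{cases}
\qquad 0<\nu<1\ \text{ on }I. \tag{1}
$$
Such data will be called *admissible*. By a *jump* we mean a discontinuity $u$ of $\nu$ other than a source, and we write $s_u=\nu(u+)-\nu(u-)$.

Let $h$ be the Gaussian free field with boundary values $\lambda(\beta-1-2\nu)$. Let $\gamma_j$ be its flow line from $x_j$, in the sense of [10, 11], stopped when it first returns to the boundary. Each of these *lines* is an SLE$_\kappa(\underline\rho)$ curve. It ends either in $I$ or between the sources.

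Lines merge when they meet, so together they form a binary forest. Erase every edge of the forest which carries an even number of lines. What remains are disjoint arcs of two kinds. Some consist of two lines which meet and annihilate, at points $z_1,\dots,z_m\in\mathbb H$. The others are single lines which survive to the boundary, at points $y_1<\dots<y_k$. Thus $k+2m=N$, and we list the points together with their mirror images:
$$w=(w_1,\dots,w_N)=(y_1,\dots,y_k,z_1,\bar z_1,\dots,z_m,\bar z_m).$$
Let $G$ be the event that all the $y_l$ lie in $I$.

**Theorem.** *Let $2\le\kappa<4$ and let the data be admissible. The law of the unordered configuration $w$, restricted to $G$, is*
$$
\mu(dw)=Z(w)\prod_{l=1}^k\frac{\sin\pi\nu(y_l)}{\pi}\,dy_l\ \prod_{l=1}^m\frac{\sigma}{\pi}\,d^2z_l\qquad(y_l\in I,\ z_l\in\mathbb H), \tag{2}
$$
*where*
$$
Z(w)=\frac{\prod_{i<j}|w_i-w_j|^{\beta}\,|x_i-x_j|^{2-\beta}}{\prod_{i,j}|w_i-x_j|}\ \prod_{\text{jumps }u}\ \prod_{j=1}^N\left|\frac{x_j-u}{w_j-u}\right|^{s_u}. \tag{3}
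$$

No constant is left undetermined, and the total mass of $\mu$ is $\mathbf P(G)$. For $\kappa=2$ the event $G$ is almost sure, and (2) has the form of the joint density of the real and complex eigenvalues of a real Ginibre matrix [12], with a different one-body weight. The two extreme sectors give the following.

**Corollary.** *Let $2\le\kappa<4$.*

*(a) Fix admissible data with $N=2m$, and a point $z_0\in\mathbb H$. Condition all the lines to annihilate, put $\zeta_l=(z_l-z_0)/\epsilon$, and reweight the law by $\exp(-\sum|\zeta_l|^2)$. As $\epsilon\to0$ the law of $\zeta$ converges in total variation to the one-component plasma, with density proportional to*
$$\prod_{i<j}|\zeta_i-\zeta_j|^{\kappa}\ e^{-\sum_l|\zeta_l|^2}.$$

*(b) Conditionally on $G$ and $m=0$, the end points form a log-gas with exponent $\beta=\kappa/2$ in an external field. After mapping $\mathbb H$ to the disc, Dyson's circular ensemble with the same $N$ and $\beta$ is a weak limit of such laws.*

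The proof is a stationarity argument, as was Cardy's. We explore the field by an SLE$_{\kappa'}$ curve and follow the gas under its Loewner flow. The gas on the real line is not stationary by itself, because there is a flux of pairs of charges at the tip of the curve. The complex pairs carry exactly the opposite flux.

Several ingredients have precedents. Product martingales of the type (3) are standard [13]. The density of a single complex pair near the tip is the Green's function for capacity found by Zhan [14]. For $\kappa=2$ the law of one branch point of a spanning tree is known [5, 15]. Annihilating Brownian motions on a line are known to give the real Ginibre eigenvalues [16]. We know of no earlier exact realisation by SLE curves of the planar gas at a continuum of temperatures.

## Coalescing SLEs

We use three known facts. For an SLE$(\underline\rho)$ curve, let $\bar\rho(x)$ be the total weight of the force points between its starting point and the boundary point $x$.

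**(F1) Flow lines** [11, Theorems 1.1–1.3 and 1.5]. The lines are continuous simple curves determined by $h$, and they merge when they meet. To the right of its source a line has $\bar\rho=\kappa/2-2-2\nu$. The lines are conformally invariant if the field is transformed by $h\mapsto h\circ\psi-\chi\arg\psi'$, where $\pi\chi=\lambda(2-\beta)$. In particular, a Möbius map which carries an interval through $\infty$, from the left end of $\mathbb R$ to the right end, increases $\nu$ on that interval by $2-\beta$.

**(F2) Hitting the boundary** ([17, Lemma 15], [11, Lemma 5.2 and Remark 5.3], [18, Lemma 2.1 and Theorem 1.8], with the usual absolute continuity). Almost surely an SLE$_\kappa(\underline\rho)$ curve touches neither an open interval on which $\bar\rho\ge\kappa/2-2$, nor a given point just beyond which $\bar\rho>\kappa/2-4$. The same holds with $\kappa'$ in place of $\kappa$. Thus, to the right of its source, a line does not end in an interval where $\nu$ is $0$ or $1$. It does not end at a given point unless $\nu$ jumps there from $0$ to $1$.

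Applied to one line given the others, (F2) also shows that the forest is binary and that its trees have distinct roots.

**(F3) Duality** ([11, Theorems 1.1, 1.3, 1.4 and Section 7.4], [19]). Let $\eta$ be the counterflow line of $h+\pi\chi/2$ from $p$ to $x_1$. It is a continuous SLE$_{\kappa'}(\underline\rho)$ curve with
$$\bar\rho=0\ \text{ on }(x_1,p),\qquad \bar\rho=\tfrac{\kappa'}2\nu-2\ \text{ on }(p,\infty),\qquad \bar\rho=\tfrac{\kappa'}2(\nu+2-\beta)-2\ \text{ on }(-\infty,x_1).$$
Given $\eta$ up to a stopping time, the fields in the complementary components are independent free fields, with $\nu=0$ along the left side of $\eta$ and $\nu=\beta/2$ along its right side. Until they reach $\eta$, the lines are flow lines of these fields.

The *right boundary* of $\eta$ runs from its tip to the rightmost real point it has visited. A line which reaches this boundary follows it to that point. When $\eta$ arrives at $x_1$ without having visited $(-\infty,x_1)$, its right boundary is $\gamma_1$.

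We need two elementary properties of (3). First, the exponents in $Z$ add up to $-2$ at each $w_i$, and to $0$ at each source and each jump. Hence $Z(w)\,dw$ is Möbius invariant. Second, by the Markov–Krein correspondence [20],
$$
\Phi(\zeta):=\prod_{u\ge p}(u-\zeta)^{-s_u}=\int_I\frac{\mathfrak m(dy)}{y-\zeta},\qquad \mathfrak m(dy)=\frac{\sin\pi\nu(y)}\pi\,|\Phi(y)|\,dy, \tag{4}
$$
and $\mathfrak m$ is a probability measure. Indeed, $\arg\Phi\in[0,\pi]$ in $\mathbb H$, the singularities of $\Phi$ are integrable, and $\Phi(\zeta)\sim-1/\zeta$ at infinity.

## A bound on the total mass

The Loewner flow can bring the boundary points into very degenerate positions, so we need estimates which do not depend on these positions. Call the sources and the jumps *marked*. One further point of $I$ may be marked as well.

**Lemma 1.** *There are $C,c>0$, depending only on $\beta$, $N$, the number of marked points and the set of values of $\nu$, with the following properties.*

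*(a) The total mass of $\mu$ is at most $C$.*

*(b) Let $B$ be a set of at least two consecutive marked points, containing $j$ sources. Let $\delta$ be its diameter and $R$ its distance from the other marked points. Suppose that the total change $\Delta$ of $\nu$ across $B$ satisfies $1-\beta<\Delta<1$, and let $1\le L\le R/\delta$. Then, outside a set of $\mu$-measure $CL^{-c}$, at least $j$ points of $w$ lie within $L\delta$ of $B$, and at most $j$ lie within $R/L$.*

*Proof.* We use power counting over sectors, as in [21]. Let $K$ be the number of marked points plus $N$. For $i\in\mathbb Z$, divide these $K$ points into *clusters*, joining any two at distance at most $2^i$. A cluster is *free* if it contains no marked point. The *type* of $w$ is the resulting sequence of partitions.

If $a$ and $b$ first share a cluster at level $i$, put $d(a,b)=2^i$. Then $|a-b|/K\le d(a,b)\le2|a-b|$.

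*The density on a type.* Suppose a cluster contains $n_w$ points of $w$ and $n_x$ sources. Put $n=n_w-n_x$, and let $\Delta$ be the sum of the discontinuities of $\nu$ in the cluster, each source contributing $1-\beta$. The exponents in (3) of the pairs inside the cluster add up to $e-n_w$, where
$$e=n(1-\Delta)+\tfrac\beta2\,n(n-1). \tag{5}$$
All the exponents together add up to $-N$. Replacing each distance by $d$ therefore gives
$$\log_2Z=\sum_i\Big(N\mathbf 1_{i<0}-\sum_{\text{clusters at level }i}e\Big)+O(1).$$

*The volume of a type.* Order the points with the marked ones first, followed by $y_1,\dots,y_k,z_1,\bar z_1,z_2,\bar z_2,\dots$. Let $\ell(a)$ be the $d$-distance from $a$ to the earlier points. Given the earlier points, $y_l$ is confined to a set of length $C\ell(y_l)$, and $z_l$ lies within $K\ell(z_l)$ of one of them.

By symmetry, $\ell(\bar z_l)=\min\{\ell(z_l),d(z_l,\bar z_l)\}$. Hence $z_l$ is confined to an area $C\ell(z_l)\ell(\bar z_l)$. The number of points of $w$ with $\ell>2^i$ equals the number $f_i$ of free clusters at level $i$. So the $\log_2$ of the volume is at most $\sum_i(f_i-N\mathbf 1_{i<0})+O(1)$.

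Define the *cost* of a cluster to be $e-1$ if it is free, and $e$ otherwise. We have shown that
$$\mu(\text{type})\le C\,2^{-(\text{sum of the costs over all levels and clusters})}. \tag{6}$$

*The sign of the costs.* Call $i$ exceptional if $2^i$ is within a factor $4K$ of the distance between two marked points. There are boundedly many exceptional levels, and they change (6) by a bounded factor. The other levels form boundedly many runs. Along a run, the marked points of each cluster form a fixed block of consecutive points, so $|\Delta|\le1$.

A free cluster has cost $(n-1)(1+\beta n/2)$, which is positive unless $n=1$. Any other cluster with $n\ge0$ has $e\ge0$. If $n<0$ the cluster contains a source, so $\nu\le\beta-1$ immediately to its left. Then $\Delta\ge1-\beta$, and again $e\ge0$. Apart from $n=0$, equality holds in just two cases:
$$n=1,\ \Delta=1\qquad\text{or}\qquad n=-1,\ \Delta=1-\beta. \tag{7}$$
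In both cases neither interval adjacent to the block belongs to $I$. In the first, the values of $\nu$ on these intervals are $0$ and $1$. In the second, one interval lies to the left of a source and the other has $\nu=0$.

*Summing over types.* Suppose two levels $i<i'$ of one run both have total cost zero. At both levels the free clusters are single points. A cluster with marked points can have grown between them by only one point, and only in a case of (7). By symmetry that point would be real, and it would lie in an interval adjacent to the block. This is impossible, since real points lie in $I$. Thus the partition is constant from $i$ to $i'$.

The cost vanishes for $|i|$ large. Consequently, if a type has $D$ non-exceptional levels of positive cost, all its changes occur within $D+1$ levels of an exceptional one. There are at most $C(1+D)^K$ such types. Positive costs take finitely many values, so each of these types has mass at most $C2^{-c_0D}$ for some $c_0>0$. Summing over $D$ proves (a).

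For (b), consider the cluster of $B$. If fewer than $j$ points lie within $L\delta$, it has $n<0$ whenever $\delta\le2^i<L\delta/K$. If more than $j$ lie within $R/L$, it has $n>0$ whenever $R/L\le2^i<R/K$. The cases (7) are excluded by assumption, so in either event $D\ge\log_2L-C$. Summing over such $D$ proves (b). ∎

## Stationarity under the Loewner flow

Fix $k$ and $m$ with $k+2m=N$, points $a_1,\dots,a_k\in I$, and a symmetric continuous function $\psi$ of compact support on $\mathbb H^m$. Put
$$\varphi(w)=\psi(z_1,\dots,z_m)\prod_l\mathbf 1\{y_l<a_l\}$$
on configurations with $k$ real points, and $\varphi=0$ on all others. It suffices to prove that $\mathbf E[\varphi(w);G]=\int\varphi\,d\mu$. When $k=0$, every mention of $a_1$ below is to be dropped.

Run $\eta$ until the first time $\tau$ at which it visits $[x_N,x_1]\cup[a_1,\infty)$. By (F2), one of the following occurs:

- **(A)** $\eta(\tau)=x_1$;
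- **(B)** $\eta(\tau)\in(x_{j+1},u_j)$ for some $j$, which is possible only if $\beta>1$;
- **(C)** $\eta(\tau)\in[a_1,q)$.

For $t\le\tau$ let $g_t$ be the Loewner map normalised at $\infty$, and let $f_t$ be its inverse, extended continuously to $\mathbb R$. Let $X$ be the driving function, $r_t$ the rightmost real point visited, $V=g_t(r_t+)$ and $v=V-X$.

By (F3), for $t<\tau$ the transformed field has admissible data $\nu_t$. Its target is $(X,g_t(q))$, and $\nu_t=\beta/2$ on $(X,V)$. Let $\mu_t$ be the corresponding measure (2). The driving function satisfies
$$dX=\sqrt{\kappa'}\,dB+\frac{\kappa'}2\sum_{c}\frac{s_c\,dt}{X-c},\qquad dc=\frac{2\,dt}{c-X}. \tag{8}$$
Here $c$ runs over the current positions of the sources, with $s_c=1-\beta$, and of the jumps other than the jump $\beta/2$ at the tip. These equations hold in integrated form at all times [11, Section 2]. In particular $\int_0^t2\,ds/v=V_t-p$.

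We now define a map $T_t$ which continues the annihilation along the right boundary. Suppose $w$ has $J$ real points in $(X,V)$. The complex points of $T_tw$ are the $f_t(z_l)$, together with
$$f_t(y_2),\ f_t(y_4),\ \dots,\ f_t(y_{2\lfloor J/2\rfloor}).$$
Its real points are the $f_t(y_l)$ with $l>J$, together with $r_t$ if $J$ is odd. Put
$$M_t=\int\varphi(T_tw)\,\mu_t(dw).$$
Then $M_0=\int\varphi\,d\mu$. By Lemma 1(a), $M$ is bounded by a constant.

Let $\tau_n$ be the first time at which one of
$$t,\quad |X|,\quad |V|,\quad |g_t(x_1)|,\quad \frac1{X-g_t(x_1)},\quad \frac1{g_t(a_1)-X}$$
reaches $n$. Then $\tau_n<\tau$ and $\tau_n\uparrow\tau$.

**Lemma 2.** $\mathbf E M_{\tau_n}=M_0$.

*Proof.* Throughout, $t\le\tau_n$ and constants may depend on $n$.

*Step 1: points carried by the flow.* Let the $w_i$ follow the Loewner flow. We claim that $Z$, multiplied by the derivatives of the flow at $w_1,\dots,w_N$, is a local martingale.

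Write $b_c=1/(c-X)$ and put
$$W=\sum b_{w_i},\quad W_2=\sum b_{w_i}^2,\quad Y=\sum b_{x_j},\quad Y_2=\sum b_{x_j}^2,\quad S=\sum s_ub_u,$$
where the last sum omits the tip. Then $\partial_X\log Z=\frac\beta2(W-Y)$. Under the flow $d\log(c-c')=-2b_cb_{c'}\,dt$, and the logarithm of the derivative at $w_i$ changes by $-2b_{w_i}^2\,dt$. By (8) and $\kappa'\beta=8$, the relative drift is
$$
\begin{aligned}
&\beta(W-Y)^2+2(W_2-Y_2)-2\big(S+(1-\beta)Y\big)(W-Y)\\
&\quad-\beta(W_2-Y_2)-2W_2\\
&\quad-\beta(W^2-W_2)-(2-\beta)(Y^2-Y_2)+2WY+2S(W-Y).
\end{aligned}
$$
The first line comes from the motion of $X$. The second comes from the flow, acting on the factors which contain $X$ and on the derivatives. The third comes from the remaining factors. The sum is zero. The calculation is algebraic, so it also applies to analytic continuations of $Z$.

*Step 2: a cut-off at the tip.* Let $\theta:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. For $\epsilon<1/4n$ put
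$$\Theta(w)=\theta\Big(\frac{y_2-X}\epsilon\Big)\prod_l\theta\Big(\frac{|z_l-X|}\epsilon\Big),\qquad M^\epsilon_t=\int\varphi(T_tw)\,\Theta(w)\,\mu_t(dw).$$
The first factor of $\Theta$ is omitted if $w$ has fewer than two real points.

The point $y_1$ is not cut off, so we integrate it out. Let $w'$ denote the other points. As a function of $y_1$, the quantity $\varphi(T_tw)$ equals a constant $\hat\varphi(w')$ on $(X,y_*)$ and vanishes beyond, where $y_*=\min\{y_2,g_t(a_1)\}$. If both entries of this minimum are absent, then $\hat\varphi=0$. When $w'$ follows the flow away from the tip, $\hat\varphi$ does not change. We have
$$M^\epsilon_t=\int\hat\varphi\,\Theta\,\varrho\,dw',\qquad \varrho(w')=\frac1\pi\int_X^{y_*}\sin(\pi\nu_t(y_1))\,Z\,dy_1,$$
where $dw'$ includes the remaining factors of (2). If there are no real points we take $w'=w$ and $\varrho=Z$.

Let $F$ be the analytic continuation of $Z$ in $y_1$, from just left of $X$ through $\mathbb H$. On $(X,y_*)$ it equals $e^{i\pi\nu_t}Z$. So wherever $\Theta\ne0$,
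$$\varrho=\frac1\pi\,\mathrm{Im}\int_{\mathcal C} F\,dy_1, \tag{9}$$
where $\mathcal C$ is the upper semicircle of radius $\epsilon/2$ about $X$, followed by $[X+\epsilon/2,y_*]$. In (9) every point of $w$ stays away from the tip. The integrand is therefore smooth in $X$ and $V$, even when $X=V$.

Divide time into intervals on which the new hull, after mapping out the old one, stays within $\epsilon/100$ of its starting point. On each interval let $w'$ and $\mathcal C$ follow the flow, and use their initial positions as integration variables. Boundary points which are created or swallowed during the interval lie where $\Theta=0$. The local martingales of Step 1 change only by bounded factors.

Itô's formula and the stochastic Fubini theorem now show that $M^\epsilon_t-\int_0^tR^\epsilon\,ds$ is a local martingale, where
$$R^\epsilon=\int\hat\varphi\,\big(\varrho\,\mathcal A\Theta+\kappa'\,\partial_X\varrho\,\partial_X\Theta\big)\,dw' . \tag{10}$$
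Here $\mathcal A$ is the generator of (8), with $w'$ following the flow.

*Step 3: domination.* We first note that $|\partial_X\varrho|\le C\varrho/\epsilon$. On $\mathcal C$ we have $|\partial_X\log F|\le C/\epsilon$, and $\sin\pi\nu_t$ is bounded below on $(X,y_*)$. Consecutive jumps within $\epsilon$ of $X$ have total size bounded above by a constant less than $1$. Hence the integrals of $|F|$ over the semicircle and over $(X,X+\epsilon/2)$ are both comparable to $\epsilon|F(X+i\epsilon/2)|$, which gives the stated bound.

The drift of $X$ is at most $C/v$. Therefore
$$|R^\epsilon|\le C\Big(\frac1{\epsilon^2}+\frac1{\epsilon v}\Big)\mu_t(A_\epsilon), \tag{11}$$
where $A_\epsilon$ is the set of configurations with at least two points within $2\epsilon$ of $X$. We claim that
$$\mu_t(A_\epsilon)\le C\epsilon^\beta\min(1,\epsilon/v)^{2-\beta}. \tag{12}$$

Choose two such points $w_1,w_2$, either both real or mutually conjugate, and call the rest $w''$. Let $\zeta$ lie in the unit disc about $X+2i$, at distance at least $1/2N$ from $w''$. At least half of the disc is available. With $\Phi$ as in (4), for the data $\nu_t$,
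$$Z(w)\le C\,|w_1-w_2|^\beta\,|\Phi(w_1)\Phi(w_2)|\ Z(\zeta,\bar\zeta,w''). \tag{13}$$
After averaging over $\zeta$, the last factor has a bounded integral over $w''$ by Lemma 1(a).

For a real pair, (4) gives $\mathfrak m(X,X+2\epsilon)\le5\epsilon|\Phi(X+i\epsilon)|$. For a complex pair we use
$$|\Phi(z)|\le C\epsilon\,|\Phi(X+i\epsilon)|\big/\mathrm{dist}(z,\text{jumps}),$$
which holds because consecutive jumps have total size at most $1$. In both cases the integral over $w_1,w_2$ is at most $C\epsilon^{2+\beta}|\Phi(X+i\epsilon)|^2$.

Finally, (4) gives $|\Phi(X+ir)|\le1/r$ for every $r>0$. For $\epsilon\le v$ we also have $|\Phi(X+i\epsilon)|\le C(v/\epsilon)^{\beta/2}|\Phi(X+iv)|$. This proves (12).

Since $\beta\ge1$, (11) and (12) give $|R^\epsilon|\le C/v$. The integral of this bound up to $\tau_n$ is bounded by a constant. By (12) we also have $|M^\epsilon_t-M_t|\le C\epsilon^\beta$.

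*Step 4: the two fluxes cancel.* Fix a time with $v>0$, and translate so that $X=0$. We show that $R^\epsilon\to0$.

In each term of (10), rescale by $\epsilon$ the pair on whose cut-off the derivative falls. For fixed $w''$, the ratio of $Z$ to
$$Z_2=|w_1-w_2|^\beta\,|w_1w_2|^{-\beta/2}$$
has the same limit for real pairs and for complex pairs. So does $\varphi(T_tw)$. Indeed, either kind of pair gives one annihilation point, which tends to $\eta(t)$, and leaves the pairing of $w''$ unchanged.

The other cut-off factors eventually equal one. The drift of $X$, and the $X$-derivatives of the factors other than $Z_2$, give terms smaller by a factor $\epsilon$. By (13), dominated convergence applies. So $R^\epsilon$ tends to a multiple of $J_{\mathbb R}+J_{\mathbb C}$, where these are the values of (10) for a single pair with density $Z_2$, with $\epsilon=1$, $\hat\varphi=1$ and no drift.

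For a real pair, integrating out $y_1$ leaves the density $\sigma^2\,\mathrm B(1-\frac\beta2,1+\beta)\,y$ for $y=y_2$. Hence
$$
\begin{aligned}
J_{\mathbb R}&=\sigma^2\,\mathrm B\big(1-\tfrac\beta2,1+\beta\big)\int_0^\infty\Big(\frac{\kappa'}2\,y\,\theta''+2\theta'+\kappa'\theta'\Big)dy\\
&=\sigma^2\,\mathrm B\big(1-\tfrac\beta2,1+\beta\big)\Big(2+\frac4\beta\Big)
=\frac{2\sigma\,\Gamma(1+\beta)}{\Gamma(1+\beta/2)^2}.
\end{aligned}
$$
The last step uses $\sigma\,\Gamma(1-\beta/2)\Gamma(\beta/2)=1$.

For a complex pair, with $z=re^{i\vartheta}$, the density is $\frac\sigma\pi(2\sin\vartheta)^\beta$. We integrate the second derivative in (10) by parts in $\mathrm{Re}\,z$ and obtain
$$
\begin{aligned}
J_{\mathbb C}&=\frac\sigma\pi\int_0^\infty\theta'(r)\,dr\int_0^\pi\big(2\cos2\vartheta-4\cos^2\vartheta\big)(2\sin\vartheta)^\beta\,d\vartheta\\
&=-\frac{2\sigma}\pi\int_0^\pi(2\sin\vartheta)^\beta\,d\vartheta
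=-\frac{2\sigma\,\Gamma(1+\beta)}{\Gamma(1+\beta/2)^2}.
\end{aligned}
$$
Thus $J_{\mathbb R}+J_{\mathbb C}=0$.

The local martingale of Step 2 is bounded up to $\tau_n$, so $\mathbf EM^\epsilon_{\tau_n}-M_0^\epsilon=\mathbf E\int_0^{\tau_n}R^\epsilon\,dt$. By Steps 3 and 4, letting $\epsilon\to0$ proves the lemma. ∎

## The end of the exploration

*Proof of the Theorem.* We use induction on $N$, the case $N=0$ being trivial. By Lemma 2 and bounded convergence, it is enough to show that
$$\lim_{t\uparrow\tau}M_t=\mathbf E\big[\varphi(w)\mathbf 1_G\ \big|\ \eta[0,\tau]\big]. \tag{14}$$

In case (C), no line can cross the left side of $\eta$. So no line ends in $I$ to the left of $a_1$, and the right side of (14) vanishes.

For the left side, mark $a_1$, and let $B$ consist of $X$ and the marked points which collide with it at time $\tau$. This set contains no source and has $0<\Delta<1$. Its diameter tends to zero, while its distance from the other marked points does not. If $\varphi(T_tw)\ne0$, then $w$ has a point in $(X,g_t(a_1))$. Hence $M_t\to0$ by Lemma 1(b).

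Cases (A) and (B) begin in the same way. In case (A) put $j=1$ and $B_1=B_2=\{g_t(x_1),X\}$. The change of $\nu_t$ across this set is $1-\beta/2$. In case (B) let $B_1$ be the image of the marked points in $[u_j,x_1]$, and let $B_2=B_1\cup\{X\}$. The changes across these sets are $0$ and $\beta/2$.

As $t\uparrow\tau$, the diameter of $B_2$ tends to zero and the other marked points stay apart. In case (B) we also have $\mathrm{diam}\,B_1/\mathrm{diam}\,B_2\to0$.

Apply Lemma 1(b) to $B_1$ and $B_2$, with $L$ fixed. Up to an error $CL^{-c}$, we may assume that $w=w^{\rm in}\cup w^{\rm out}$. Here $w^{\rm in}$ consists of $j$ points within $L\,\mathrm{diam}\,B_1$ of $B_1$, and $w^{\rm out}$ stays away from $X$.

Add up the exponents in (3) between $B_1\cup w^{\rm in}$ and one other point. The sum is $-\Delta(B_1)$ for a point of $w$, $\Delta(B_1)$ for a source, and $0$ for a jump. So the group acts on everything else as a single jump, and uniformly
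$$Z(w)=(1+o(1))\,Z^{\rm in}(w^{\rm in})\,Z^{\rm out}(w^{\rm out}).$$
The factor $Z^{\rm in}$ is (3) for the sources and jumps in $B_1$. The factor $Z^{\rm out}$ is (3) with $B_2$ replaced by one jump of size $\Delta(B_2)$.

By Carathéodory's theorem and Schwarz reflection, $g_t\circ g_\tau^{-1}$ tends to the identity, together with its derivative, uniformly away from the tip. In case (B), rescale $g_t$ so that $B_1$ has unit diameter. It then converges in the same sense to a conformal map of the enclosed component onto $\mathbb H$, which sends $\eta(\tau)$ to $\infty$.

Use the points $f_t(w_i)$ as integration variables. The density then converges with uniformly small relative error, and $\varphi(T_tw)$ ceases to depend on $t$. We may therefore let $t\uparrow\tau$ and then $L\to\infty$. It remains to identify the two factors.

*The outer factor.* The unbounded component has admissible data with $N-j$ sources. The outer factor is its measure (2), restricted to configurations with no real point to the left of $X$. By (F3) and the induction hypothesis, it is the law of the annihilation points and end points of the lines in that component, on the event that no survivor ends between the original sources. Survivors which reach the right boundary follow it and annihilate there in successive pairs. This is the map $T_\tau$.

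*The inner factor in case (A).* Here $w^{\rm in}$ is a single real point $y_1$. With $\delta=X-g_t(x_1)$, its total mass is
$$\sigma\int_0^\infty\frac{(\delta/y)^{\beta/2}}{y+\delta}\,dy=1 .$$
Its only effect on $T_\tau$ is to put one line on the right boundary ahead of all the others. By (F3), this is exactly the effect of $\gamma_1$. So (14) holds.

*The inner factor in case (B).* The enclosed component has $j<N$ sources. Send a point of $(u_j,x_j)$ to $\infty$. By (F1) the data become admissible, with $\nu=2-\beta$ on the target, which is the image of $(\eta(\tau),u_j)$.

Any survivor in this component would end between the original sources, so on $G$ there is none. By Möbius invariance, the inner factor is the part of (2) with no real points. By induction it is therefore the required law. The two components are conditionally independent, so (14) holds in this case too. ∎

*Proof of the Corollary.* When $k=0$, the density (3) is $\prod_{i<j}|z_i-z_j|^{2\beta}$ times a positive continuous function on $\mathbb H^m$. The Gaussian weight makes the contribution from outside any fixed neighbourhood of $(z_0,\dots,z_0)$ exponentially small. Since $2\beta=\kappa$, this proves (a).

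When $m=0$, the measure (2) is proportional to
$$\prod_{i<j}|y_i-y_j|^\beta\prod_iU(y_i)\,\mathfrak m(dy_i).$$
The function $U$ is positive and continuous on $[p,q]$, and depends only on the $x_j$ and $u_j$.

Every probability measure on $[p,q]$ has Cauchy transform $(q-\zeta)^{-1}\exp\int_I\nu(y)\,dy/(y-\zeta)$ for some measurable $\nu$ with values in $[0,1]$ [20]. Approximating this $\nu$ in $L^1$ by admissible step functions shows that the measure is a weak limit of measures $\mathfrak m$. We may thus make $U\mathfrak m$ converge to a multiple of $(1+y^2)^{-1-\beta(N-1)/2}dy$ on $I$. Under the Cayley map this gives the circular ensemble restricted to an arc. Letting $I$ increase to $\mathbb R$ proves (b). ∎

## Comparison with conformal field theory

In the Coulomb gas formalism, a charge $\rho$ has dimension $h(\rho)=\rho(\rho+4-\kappa)/4\kappa$. Charges $\rho,\rho'$ at points $a,b$ contribute a factor $|a-b|^{\rho\rho'/2\kappa}$ to a correlator. A jump of our boundary data carries the charge $-2s_u$, and a source carries $\kappa-2$.

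Formula (3) is a ratio of two such correlators. The denominator is the partition function of the field. In the numerator each source is replaced by the conjugate charge $-2$, which has the same dimension. Neutrality is then restored by a charge $\kappa$ at each $w_i$.

Since $h(\kappa)=1$, these are the screening charges of Dotsenko and Fateev [22]. They usually enter SLE theory as integration variables on auxiliary contours [23]. The Theorem identifies them with points of the random geometry, on the boundary and in the bulk, so that the integrand itself is a probability density.

The exponent (5) equals $h(\rho+n\kappa)-h(\rho)$ with $\rho=-2\Delta$, in agreement with the operator product expansion. Likewise, for $N=2m$, the probability that all the lines annihilate within $\epsilon$ of a given bulk point is asymptotic to a constant times $\epsilon^{x}$, where
$$x=2h(m\kappa)=2m+\tfrac\kappa2\,m(m-1).$$

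This also explains why our exponent differs from the $2/\kappa$ of [2]. There the end points are boundary operators of charge $2$ and dimension $(6-\kappa)/2\kappa$. Here they are chosen by the curves in a conformally invariant way, so their density must have dimension one. The two exponents agree at $\kappa=2$, where both give the value $\beta=1$ found for spanning trees in [4]. In terms of the exploring curve our exponent is $8/\kappa'$, the Calogero–Sutherland value in the erratum to [2].

The restriction $\kappa\ge2$ is essential to this construction. For $\kappa<2$ the value $\beta-1$ in (1) is negative, and the costs in Lemma 1 need not be positive. The cancellation of fluxes in Step 4, however, holds for all $0<\beta<2$. It is therefore natural to ask whether another way of starting the curves gives the planar gas throughout $0<\Gamma<4$.

## References

1. O. Schramm, Israel J. Math. **118** (2000) 221.
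2. J. Cardy, *Stochastic Loewner evolution and Dyson's circular ensembles*, J. Phys. A **36** (2003) L379, erratum 12343; arXiv:math-ph/0301039.
3. V. O. Healey and G. F. Lawler, *N-sided radial Schramm–Loewner evolution*, Probab. Theory Relat. Fields **181** (2021) 451.
4. N. Berestycki, M. Lis, M. Liu and E. Peltola, *Uniform spanning trees and random matrix statistics*, arXiv:2512.20540.
5. R. Kenyon, *Long-range properties of spanning trees*, J. Math. Phys. **41** (2000) 1338.
6. J. Arista and N. O'Connell, *Loop-erased walks and random matrices*, J. Stat. Phys. **177** (2019) 528.
7. R. Killip and I. Nenciu, *Matrix models for circular ensembles*, Int. Math. Res. Not. (2004) 2665.
8. J. Ginibre, J. Math. Phys. **6** (1965) 440.
9. R. B. Laughlin, Phys. Rev. Lett. **50** (1983) 1395.
10. J. Dubédat, *SLE and the free field: partition functions and couplings*, J. Amer. Math. Soc. **22** (2009) 995.
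11. J. Miller and S. Sheffield, *Imaginary geometry I*, Probab. Theory Relat. Fields **164** (2016) 553.
12. N. Lehmann and H.-J. Sommers, Phys. Rev. Lett. **67** (1991) 941; A. Edelman, J. Multivariate Anal. **60** (1997) 203.
13. O. Schramm and D. B. Wilson, *SLE coordinate changes*, New York J. Math. **11** (2005) 659.
14. D. Zhan, *Decomposition of Schramm–Loewner evolution along its curve*, arXiv:1509.05015.
15. J. Ding, M. Liu and H. Wu, *Tripod in uniform spanning tree and three-sided radial SLE$_2$*, preprint (2025).
16. R. Tribe and O. Zaboronski, Electron. J. Probab. **16** (2011) 2080.
17. J. Dubédat, *Duality of Schramm–Loewner evolutions*, Ann. Sci. Éc. Norm. Supér. **42** (2009) 697.
18. J. Miller and H. Wu, *Intersections of SLE paths: the double and cut point dimension of SLE*, Probab. Theory Relat. Fields **167** (2017) 45.
19. J. Miller and S. Sheffield, *Imaginary geometry IV*, Probab. Theory Relat. Fields **169** (2017) 729.
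20. S. Kerov, *Interlacing measures*, Amer. Math. Soc. Transl. (2) **181** (1998) 35.
21. K. Hepp, Commun. Math. Phys. **2** (1966) 301.
22. Vl. S. Dotsenko and V. A. Fateev, Nucl. Phys. B **240** (1984) 312.
23. J. Dubédat, *Euler integrals for commuting SLEs*, J. Stat. Phys. **123** (2006) 1183.
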